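# Contrast-independent sparse Bayesian learning of planar lattice Darcy flow away from the percolation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse networks trained by Langevin dynamics are used as surrogates for flow in heterogeneous media. Existing approximation bounds require the random parameters to decay in importance, or they deteriorate with the contrast of the medium. We remove both limitations for the five-point Darcy model in the plane, with a random sample of $N$ cells placed in a uniform flow through a homogeneous medium. We assume that the permeability is a finite-range function of independent variables, and that the diameters of its channels and barriers have exponential tails. No bound or moment condition is imposed on the permeability inside these channels and barriers.

We prove that polynomially many ANOVA terms per edge in $1/\delta$, taken from an explicit list, give the velocity to relative mean-square energy error $\delta$. If the variables take finitely many values, stochastic gradient Langevin dynamics learns such a surrogate from polynomially many simulations, at a training cost linear in $N$. The polynomials depend neither on $N$ nor on the contrast. For independent two-phase edges, this applies at every fixed volume fraction other than $1/2$. At $1/2$ it fails, and the number of terms must grow at least like a power of the contrast.

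## 1. Introduction

Neural networks are increasingly used to replace repeated solves of flow equations in random media. Wang, Deng and Lin [1] learn the map from a planar permeability field to the Darcy velocity. They use spike-and-slab priors and a preconditioned version of stochastic gradient Langevin dynamics (SGLD) [2]. In their experiments, including those on channelized media, a sparse rate of 70% preserves the accuracy. They suggest choosing the sparsity pattern from the physics. This raises three questions. Is the Darcy map itself sparse? Where are its significant coefficients? Does the sparsity survive high contrast?

The theory of parametric elliptic equations gives dimension-independent rates for sparse polynomial expansions, with affine [3, 4] or lognormal [5] coefficients. It requires the influence of the parameters to decay, whereas a medium with short correlation length has many parameters of equal importance. Local parametrizations [6] address this regime, but they solve a global system for each new sample. Networks that emulate iterative solvers [7, 8] have sizes that grow with the contrast. A recent survey is [9].

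In stochastic homogenization, the closest work is that of Conlon and Naddaf, continued by Conlon and Spencer [10]. They apply Meyers-type estimates to the chaos expansion of an independent medium, with exponents that depend on the ellipticity ratio. For degenerate media, there are quantitative corrector estimates [11, 12], and the diffusivity of supercritical percolation is known to be smooth [13]. We know of no earlier algebraic sparsity bound that is uniform in both the number of cells and the contrast.

Our main contribution is such a bound. It holds for planar lattice media with finite-range dependence whose channels and barriers have exponential tails. A group of variables matters for the velocity on an edge only if the group and the edge can be joined by a tree with a small *product* of edge lengths (Theorem 1). This rule fixes a sparsity pattern before training. For finitely valued variables it leads to a learning guarantee for SGLD (Theorem 2). For independent two-phase edges, the percolation threshold is the only exceptional volume fraction (Section 6).

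The proof compares the medium with one from which the offending clusters have been removed entirely, so that it never estimates the contrast inside a cluster. Several ingredients have precedents:

- Mixed differences with respect to inclusions are used by Duerinckx and Gloria [14].
- Our estimate across an annulus is a form of Widman's hole filling [15].
- Our representation of bad blocks is related to domination by product measures [16] and to Beck's use of dangerous events [17].

The network that we train is linear in its weights. We make no claim about the deep architecture or the preconditioner of [1].

The paper is organized as follows. Section 2 describes the flow model, Section 3 the sparsity pattern, and Section 4 the algorithm. Section 5 gives the convergence results. Section 6 treats two-phase media, and Section 7 concludes. Theorem 1 is proved in Appendix A.

## 2. Darcy flow in media with channels and barriers

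Cells are the sites of $\mathbb Z^2$, and distances are taken in the maximum norm. Each edge $b$ points right or up from its base point $x_b$. The distance between two edges is that between their base points.

Let $D$ be the set of edges based in $\{1,\dots,L\}^2$, and let $N=L^2$. Let $\bar D$ be the set of edges within distance one of $D$. The permeability $\kappa_b\in(0,\infty)$ is random on $D$ and equals $1$ elsewhere.

Let $\mathcal G$ be the $\ell^2$ closure of the gradients of finitely supported functions. Then $\mathcal G^\perp$ consists of the divergence-free fields in $\ell^2$. Let $\xi$ equal $1$ on horizontal edges and $0$ on vertical edges. The negative pressure gradient $g$ and the velocity $u$ are determined by

$$u=\kappa g,\qquad g-\xi\in\mathcal G,\qquad u-\xi\in\mathcal G^\perp. \tag{1}$$

The Lax–Milgram lemma gives a unique solution for each realization. We approximate

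$$v=\kappa^{-1/2}u=\kappa^{1/2}g .$$

Thus velocity errors are measured in the $\kappa^{-1}$-weighted energy norm, as in [1].

We will use the following consequence of $\langle\sigma,h\rangle=0$:

$$h\in\mathcal G,\quad \sigma\in\mathcal G^\perp,\quad \sigma=\kappa h+\kappa^{1/2}f \quad\Longrightarrow\quad \|\kappa^{1/2}h\|\le\|f\|. \tag{2}$$

Fix $K\ge1$. A *channel* is a connected component of $\{b:\kappa_b>K\}$, where edges sharing a site are adjacent. A *barrier* is a connected component of $\{b:\kappa_b<1/K\}$, where edges on a common face are adjacent.

Every divergence-free field is the rotated gradient $\nabla^\perp\psi$ of a function on the faces. Passing to the dual lattice therefore exchanges gradients with divergence-free fields, $\kappa$ with $1/\kappa$, and channels with barriers.

**Assumption 1.** There are independent real random variables $\omega_y$, $y\in\mathbb Z^2$, such that $\kappa_b$ is a function of those with $|y-x_b|\le r$.

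**Assumption 2.** For every edge $b$ and every $t>0$, the probability that $b$ lies in a channel or barrier of diameter greater than $t$ is at most $\lambda e^{-t/\lambda}$.

Stationarity is not assumed, and the values of $\kappa$ in channels and barriers are unrestricted. We write $C_0$ for absolute constants. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $r,K,\lambda$. All of these may change from line to line.

Let $\mathcal C_b$ consist of $b$, the channel or barrier containing $b$ if there is one, and all edges sharing a site or a face with these.

**Lemma 1.** *Let $h$ be a gradient and $\sigma$ a divergence-free field, with $\sigma=\kappa h$ on $\mathcal C_b$. Then*

$$\max(|\sigma_b|,|h_b|)\le\sqrt K\sum_{b'\in\mathcal C_b}\kappa_{b'}^{1/2}|h_{b'}|.$$

*Proof.* The bound on $\sigma_b$ is immediate if $\kappa_b\le K$ or $h_b=0$. Otherwise, write $h=\nabla\pi$ and let $H$ be the set of sites of the channel containing $b$. Let $H'\subset H$ be the set where $\pi$ is at least the larger of its values at the endpoints of $b$.

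The total flux out of $H'$ is zero. The edges from $H'$ to $H\setminus H'$ include $b$, and they all carry outward flux of the same sign. The other edges leaving $H'$ also leave $H$, so they have $\kappa\le K$. This bounds $\sigma_b$. The bound on $h_b$ is the dual statement. ∎

**Lemma 2.** *For every realization, $\|v-\xi\|^2\le C_0N$. Under Assumption 2, $\mathbb E\sum_{b\in\bar D}v_b^2\ge cN$.*

*Proof.* Cutting off linear functions at scale $L$ gives finitely supported $\phi,\psi$ with $\nabla\phi=\nabla^\perp\psi=\xi$ on $D$ and $\|\nabla\phi\|^2+\|\nabla^\perp\psi\|^2\le C_0N$. Apply (2) with

$$h=g-\xi+\nabla\phi,\qquad \sigma=u-\xi+\nabla^\perp\psi,\qquad f=\nabla^\perp\psi-\nabla\phi.$$

Since $v=\kappa^{1/2}h$ on $D$ and $v-\xi=h-\nabla\phi$ elsewhere, the first claim follows.

Let $\Pi$ be the orthogonal projection onto $\mathcal G$. By (1), $\xi=g+\Pi(u-g)$, and $u-g$ is supported in $D$. Let $\theta$ be a product of two tent functions, supported in $\{1,\dots,L\}^2$, with maximum $1$ and sum at least $N/C_0$. Its Fourier transform has normalized $L^1$ norm $1$, and $\Pi$ is a Fourier multiplier of norm $1$. Hence $\|\Pi(\theta\xi)\|_\infty\le1$. Pairing with $\theta\xi$ and using Lemma 1 gives

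$$N/C_0\le\sum_{b\in D}(2|g_b|+|u_b|)\le3\sqrt K\sum_{b'\in\bar D}n_{b'}|v_{b'}|,$$

where $n_{b'}=\#\{b\in D:b'\in\mathcal C_b\}$. Assumption 2 gives $\mathbb En_{b'}^2\le C$, and the Cauchy–Schwarz inequality completes the proof. ∎

## 3. The ANOVA expansion and the tree mask

Every square-integrable function of finitely many independent variables has an orthogonal ANOVA, or Hoeffding, expansion [18]. In particular,

$$v_b=\sum_Sv_{b,S},\qquad v_{b,S}=\sum_{A\subset S}(-1)^{|S\setminus A|}\,\mathbb E[v_b\mid\omega_A].$$

The term $v_{b,S}$ depends only on the variables in $S$.

For a finite nonempty set $A\subset\mathbb Z^2$, define

$$\rho(A)=\min_{\mathcal T}\prod_{\{x,y\}\in\mathcal T}2|x-y|,$$

where the minimum is over trees with vertex set $A$. A single point has $\rho=1$. For $t\ge1$, the *tree mask* at $b$ is

$$\mathcal M_t(b)=\{S:\rho(S\cup\{x_b\})\le t\}.$$

It is translation invariant and does not depend on the medium.

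**Lemma 3.** *The mask $\mathcal M_t(b)$ has at most $4t^7$ members, each with at most $1+\log_2t$ points. Moreover, $\rho(A')\le\rho(A)^2$ whenever $\emptyset\ne A'\subset A$.*

*Proof.* There are at most $4^k$ rooted plane trees with $k$ edges, and $\sum_{y\ne0}(2|y|)^{-7}\le1/8$. Hence $\sum_{A\ni x_b}\rho(A)^{-7}\le2$. Each $A$ corresponds to two sets $S$, which gives the count. Each tree edge contributes a factor of at least $2$, which bounds the number of points.

A walk around an optimal tree for $A$ uses each edge twice, so its product is $\rho(A)^2$. Skipping a vertex of the walk cannot increase the product, because $a+a'\le aa'$ for $a,a'\ge2$. We can therefore shorten the walk to a spanning path of $A'$. ∎

## 4. SGLD with the tree mask

To obtain finitely many weights, we make one more assumption. It is not needed for Theorem 1.

**Assumption 3.** Each $\omega_y$ takes finitely many values, each with probability at least $1/q$.

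For each $y$, choose an orthonormal basis $\varphi_{y,0}=1,\varphi_{y,1},\dots$ of the functions of $\omega_y$. Then $\sum_j\varphi_{y,j}^2\le q$. Let $\Phi_b(\omega)$ be the vector of all products $\prod_{y\in S}\varphi_{y,j_y}(\omega_y)$ with $S\in\mathcal M_t(b)$ and all $j_y\ge1$. These features are orthonormal. By Lemma 3, their Euclidean norm satisfies

$$|\Phi_b|^2\le s:=4q\,t^{7+\log_2q}.$$

In particular, there are at most $s$ features. The surrogate is

$$\hat u_b(\omega)=\kappa_b(\omega)^{1/2}\,\beta_b\cdot\Phi_b(\omega),\qquad b\in\bar D.$$

The data are $n$ independent inputs $\omega^i$ and the outputs $Y_b^i=v_b(\omega^i)+\text{noise}$. The noise is centered, has variance at most one, is independent of the inputs, and is i.i.d. over $i$. It may be zero.

We use a Gaussian likelihood with variance $\varsigma^2\in(0,1]$. The weights inside the mask have independent $\mathcal N(0,\varsigma^2)$ priors, and all other weights are zero. This is a spike-and-slab prior whose inclusion indicators are set by the mask.

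> **Algorithm 1 (SGLD with the tree mask)**
>
> **Input:** $n\ge(4q)^4$ samples. Choose $t$ so that $s=n^{1/4}$. Set $\tau=1/(4\sqrt n)$ and $\beta_b=0$.
>
> **For** $k=1,2,\dots$
>
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$.
> 2. For every $b\in\bar D$, with $\Phi_b^i=\Phi_b(\omega^i)$, set
> $$\beta_b\leftarrow\beta_b+\tau\big[(Y_b^i-\beta_b\cdot\Phi_b^i)\Phi_b^i-\beta_b/n\big]+\mathcal N(0,2\tau\varsigma^2I/n).$$

This is SGLD with batch size one and step size $\tau\varsigma^2/n$. Including the evaluation of the features, $n$ iterations cost $O(Nn^{5/4}\log n)$ operations.

## 5. Convergence results

The main result says that the mask captures the flow. Its proof is in Appendix A.

**Theorem 1.** *Under Assumptions 1 and 2, there are $C,\gamma>0$, depending only on $r,K,\lambda$, such that for all $L\ge1$ and $t\ge1$,*

$$\sum_b\ \sum_{S\notin\mathcal M_t(b)}\mathbb E\,v_{b,S}^2\le CN\,t^{-\gamma}.$$

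By Lemmas 2 and 3, relative mean-square error $\delta$ therefore needs at most $C\delta^{-7/\gamma}$ terms per edge. Each term involves $O(\log(2/\delta))$ variables.

Next, we show that Algorithm 1 learns these terms.

**Theorem 2.** *Under Assumptions 1–3, let $\hat u$ be the surrogate after $k\ge n$ iterations of Algorithm 1, or the surrogate given by an exact posterior draw. Then*

$$\mathbb E\sum_{b\in\bar D}\kappa_b^{-1}|\hat u_b-u_b|^2\le C\,n^{-\gamma'}\,\mathbb E\sum_{b\in\bar D}\kappa_b^{-1}|u_b|^2.$$

*The expectation is over the data, the sampler and an independent test medium. The constants $C,\gamma'>0$ depend only on $r,K,\lambda,q$.*

*Proof.* Fix $b$ and omit it from the notation. Put $\beta^*=\mathbb E[Y\Phi]$ and $M=\mathbb EY^2\le1+\mathbb Ev_b^2$. By orthonormality, the error at $b$ is the truncation error in Theorem 1 plus $\mathbb E|\beta-\beta^*|^2$. Set

$$H_i=\Phi^i(\Phi^i)^T+I/n,\qquad G_i=(Y^i-\beta^*\cdot\Phi^i)\Phi^i-\beta^*/n,$$

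and let bars denote averages over $i$. The first term of $G_i$ is centered, so

$$\mathbb E|G_i|^2\le2sM,\qquad \mathbb E|\bar G|^2\le2sM/n.$$

Let $\mu\ge1/n$ be the smallest eigenvalue of $\bar H$. One iteration maps $d=\beta-\beta^*$ to $d-\tau H_id+\tau G_i$ plus Gaussian noise. We have $H_i^2\preceq2sH_i$ and $4\tau s\le1$. Conditionally on the data and on $d$, the next error $d^+$ therefore satisfies

$$\mathbb E|d^+|^2\le(1-\tau\mu)|d|^2+2\tau\,d\cdot\bar G+2\tau^2\overline{|G|^2}+2\tau s/n.$$

Use $2d\cdot\bar G\le\mu|d|^2/2+2|\bar G|^2/\mu$ and iterate. This gives

$$\mathbb E\big[|d_k|^2\mid\text{data}\big]\le e^{-\tau\mu k/2}M+\frac{4|\bar G|^2}{\mu^2}+\frac{4\tau\overline{|G|^2}+4s/n}{\mu}. \tag{3}$$

The posterior is Gaussian with mean $\beta^*+\bar H^{-1}\bar G$ and covariance $\varsigma^2\bar H^{-1}/n$. Hence a posterior draw also obeys (3).

The event $\mu\ge1/2$ contributes at most $C_0n^{-1/4}(1+M)$ to the expectation of (3).

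For the other event we use the matrix Chernoff bound [19]. It says that a sum of $n-1$ independent positive semidefinite matrices, with mean $I$ and with size and norm at most $s$, has an eigenvalue below $\frac34(n-1)$ with probability at most $se^{-(n-1)/(32s)}$. This bounds $\mathbb P(\mu<1/2)$, even conditionally on any one sample. Since $\mu\ge1/n$ and $|\bar G|^2\le\overline{|G|^2}$, this event contributes at most

$$C_0n^2s^2e^{-(n-1)/(32s)}(1+M)\le C_0n^{-1/4}(1+M).$$

Sum over $b$, and apply Theorem 1 and Lemma 2. The claim follows with $\gamma'=\min\{1/4,\ \gamma/(28+4\log_2q)\}$. ∎

## 6. Examples

### 6.1. Media away from the percolation threshold

We use the following facts about independent percolation on $\mathbb Z^2$ [20]. Bond percolation has threshold $1/2$. The thresholds of site percolation with four and with eight neighbors sum to one. Below each threshold, cluster diameters have exponential tails.

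*Two-phase edges.* Let each edge of $D$ independently belong to the more permeable phase with probability $p\in(0,1)\setminus\{1/2\}$. Let the majority phase have permeability $1$, and let the ratio of the two permeabilities be any $\Lambda>1$. Take $K=1$.

If $p<1/2$, there are no barriers, and the channels are subcritical clusters. If $p>1/2$, there are no channels, and the barriers are subcritical dual clusters. Let $\omega_y$ record the phases of the two edges based at $y$. Then Theorems 1 and 2 hold **with constants depending only on $p$**.

*Two-phase pixels.* Assign the phases independently to the cells, and let $\kappa_b$ be the harmonic mean of the values at the endpoints of $b$. Take $K=2$, and let $p_c$ be the four-neighbor site threshold.

For $0<p<p_c$, normalize the lower permeability to $1$. There are no barriers, and each channel lies in a cluster of permeable cells. For $p_c<p<1$, normalize the higher permeability to $1$. There are no channels, and each barrier lies along an eight-neighbor cluster of the other phase. In both cases the constants again depend only on $p$.

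*Arbitrary independent edges.* Suppose that $\mathbb P(\kappa_b>K)\le p$ and $\mathbb P(\kappa_b<1/K)\le p$ for all $b$, with $p<1/2$. Then Theorem 1 holds with constants depending only on $K$ and $p$. Every fixed distribution on $(0,\infty)$ satisfies this for some $K$, however heavy its tails.

### 6.2. Two-phase edges at the threshold

Now let the edges of $D$ independently take the values $\Lambda^{1/2}$ and $\Lambda^{-1/2}$ with equal probability. As shown below, this normalization matches the effective permeability of the sample to that of its surroundings. The features of Section 4 can be taken to be Walsh functions, that is, products of the signs of the $\log\kappa_b$.

**Theorem 3.** *There are absolute constants $c_1,\Lambda_0>0$ with the following property. Let $\Lambda\ge\Lambda_0$, and let $L$ be sufficiently large depending on $\Lambda$. If each $\hat v_b$ is a linear combination of at most $\Lambda^{c_1}$ Walsh functions, chosen freely for each $b$, then*

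$$\mathbb E\sum_{b\in D}|\hat v_b-v_b|^2\ge\frac12\,\mathbb E\sum_{b\in D}v_b^2\ge\frac N4 .$$

*Proof.* We first show that, for fixed $\Lambda$,

$$N^{-1}\,\mathbb E\sum_{b\in D}v_b^2\to1\qquad\text{as }L\to\infty. \tag{4}$$

Extend the independent medium to a medium $\kappa^*$ on the whole lattice. The classical corrector construction [21] gives a unique stationary square-integrable gradient $g^*$ with mean $\xi$ such that $u^*=\kappa^*g^*$ is divergence-free. The mean of $u^*$ is $k_*\xi$, where $k_*$ is the mean energy per cell. The dual medium has the same law and has effective permeability $1/k_*$. Thus $k_*=1$, which is Dykhne's formula [22].

Normalize the potential of $g^*-\xi$ and the stream function of $u^*-\xi$ to vanish at the origin. By the mean ergodic theorem, their $L^2(\mathbb P)$ norms at $x$ are $o(|x|)$. Cut them off in a layer of width $\delta L$ inside the boundary of the square. This gives $\tilde g\in\xi+\mathcal G$ and $\tilde u\in\xi+\mathcal G^\perp$.

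These fields equal $g^*,u^*$ in the inner square and equal $\xi$ outside $D$. Their mean squared norm in the layer is at most $C_\Lambda\delta N+o(N)$. Applying (2) to $g-\tilde g$ and $u-\tilde u$ gives

$$\mathbb E\|v-\kappa^{1/2}\tilde g\|^2\le C_\Lambda\delta N+o(N).$$

Let $L\to\infty$ and then $\delta\to0$ to obtain (4).

Now take $K=1$. Let $E_b$ be the event that the channel or barrier containing $b$ has diameter at most $R$. The one-arm bound for critical bond percolation [20] states that $\mathbb P(E_b^c)\le C_0R^{-a}$ for an absolute constant $a>0$.

We have $|v_b|=\Lambda^{-1/4}|u_b|$ in a channel and $|v_b|=\Lambda^{-1/4}|g_b|$ in a barrier. Lemmas 1 and 2 therefore give

$$\sum_{b\in D}v_b^2\mathbf 1_{E_b}\le C_0\Lambda^{-1/2}R^4N.$$

Walsh functions have modulus one, so each Walsh coefficient of $v_b\mathbf 1_{E_b^c}$ has square at most $\mathbb P(E_b^c)\,\mathbb Ev_b^2$. Consequently, projecting each $v_b$ onto $s$ Walsh functions retains a total mean energy of at most

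$$C_0N\big(\Lambda^{-1/2}R^4+sR^{-a}\big).$$

Take $R=\Lambda^{1/10}$ and $c_1=a/20$. For $s\le\Lambda^{c_1}$ and large $\Lambda$, this is less than $N/4$. Together with (4), this proves the theorem. ∎

## 7. Conclusion

For planar lattice media with finite-range dependence and exponential tails for the channels and barriers, the Darcy map has an explicit sparse expansion. Its size per edge is bounded independently of the contrast and of the size of the sample. For finitely valued variables, SGLD learns the expansion with the same uniformity. For independent two-phase edges, the uniformity holds exactly when the volume fraction differs from $1/2$.

The exponent $\gamma$ produced by the proof is very small, and we have not determined its true value. The proof uses planar duality and a homogeneous surrounding medium. It does not cover three dimensions, the continuum equation, or the boundary conditions of [1].

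## Appendix A. Sparsity of the velocity

We first represent the medium so that long channels and barriers occur only near rare independent flags. We then prove an energy estimate whose weight gains a factor across each annulus with few flags. Next we apply this estimate to mixed differences with respect to whole clusters of flags. Finally, we convert the result into a bound on ANOVA terms.

### A.1. Independent flags

Let $m\ge8(r+1)$ be an integer, sufficiently large in terms of $r,K,\lambda$, and put $\varepsilon=m^{-9}$. For $z\in\mathbb Z^2$, the *block* $z$ consists of the sites $mz+\{0,\dots,m-1\}^2$ and the edges based at them. Write $z_b$ for the block of $b$, and $\omega^z$ for the variables in block $z$. Distances between blocks are distances between their indices.

A block is *bad* if one of its edges lies in a channel or barrier of diameter greater than $m/4$. This event depends only on the variables in the nine blocks within distance one. Its probability is at most $2m^2\lambda e^{-m/(4\lambda)}$. If $z_b$ is not bad, then $\mathcal C_b$ lies within lattice distance $m/4+1$ of $b$.

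Let $\mathcal Z$ be the finite set of blocks within distance one of a block meeting $D$. These blocks contain all the variables on which $\kappa$ depends, and we discard the others.

**Lemma 4.** *The variables $\omega$ can be realized as a function of independent pairs $X_z=(\eta_z,U_z)$, $z\in\mathcal Z$. Here $\eta_z$ is Bernoulli with mean $\varepsilon$, and $U_z$ is an independent uniform variable. Call $z$ a flag if $\eta_z=1$. The realization has these properties:*

1. *The permeability in block $z$ depends only on the $X_y$ with $|y-z|\le17$.*
2. *Almost surely, every bad block is within distance one of a flag.*
3. *Given $\omega$, the $X_z$ are independent, and the law of $X_z$ depends only on the $\omega^y$ with $|y-z|\le2$.*

*Proof.* Color the blocks $1,\dots,9$ according to their indices modulo $3$. Let $p_j(z)$ be the conditional probability that $z$ is bad, given the variables in the blocks of color at most $j$.

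For a block $y$ of color $j$, call the value of $\omega^y$ *dangerous* if

$$p_j(z)>(9/\varepsilon)\,p_{j-1}(z)\quad\text{for some }z\text{ with }|z-y|\le1.$$

Each $3\times3$ square contains one block of each color. The dangerous set therefore depends only on blocks of earlier colors within distance two of $y$, which we call the parents of $y$. By Markov's inequality, this set has probability at most $\varepsilon$ given the parents.

We can thus write the law of $\omega^y$ as $(1-\varepsilon)\nu_0+\varepsilon\nu_1$, where $\nu_0$ is that law conditioned on the value not being dangerous. Proceed through the colors in order, using $U_y$ to sample $\omega^y$ from $\nu_{\eta_y}$. This produces the correct product law. A chain of parents has at most eight steps, which gives property 1.

If there is no flag within distance one of $z$, then

$$\mathbf 1\{z\text{ is bad}\}=p_9(z)\le(9/\varepsilon)^9p_0(z)<1$$

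for large $m$. This gives property 2.

The joint law is the product over $y$ of the laws of $(X_y,\omega^y)$ given the parents. In each factor, the marginal of $\omega^y$ is its original law. Disintegrating each factor with respect to $\omega^y$ gives property 3. ∎

### A.2. A weighted energy estimate

For a block $y$ and $a\in\{10^3,10^4,\dots\}$, define

$$R=\{z:a<|z-y|\le2a\},\qquad R^+=\{z:a/2<|z-y|\le3a\}.$$

Let $S$ be a finite set of blocks. We call $R$ a *ring of $S$* if both of the following hold:

- no point $z\in S$ satisfies $a/10<|z-y|\le10a$;
- $y$ is the lexicographically first point of $S\cap\{z:|z-y|\le a/10\}$.

The ring *excludes* a block $z$ if $|z-y|>3a$. Let $\ell_0(z,S)$ be the number of rings of $S$ that exclude $z$.

Given a finite set $F$ of flags, a block is *clean* if its distance from $F$ exceeds $50$. A $*$-path is a path of blocks in which diagonal steps are allowed. The ring $R$ is *good* if every $*$-path from $\{|z-y|\le a\}$ to $\{|z-y|>2a\}$ visits at least $a/2$ clean blocks of $R$. Let $\ell(z,S,F)$ be the number of good rings of $S$ that exclude $z$.

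**Lemma 5.**

1. *For distinct rings $(y,a)$ and $(y',a')$ of $S$ with $a'\le a$, the square $\{|z-y'|\le3a'\}$ lies either in $\{|z-y|\le a/2\}$ or in $\{|z-y|>3a\}$. The sets $R^+$ are disjoint from each other and from $S$.*
2. *We have $\ell_0(z,S)\ge\frac13\log\rho(S\cup\{z\})-C_0|S|$.*
3. *For the random flags of Lemma 4, the rings of a fixed set $S$ are good independently of each other and of $X_S$. Each is good with probability at least $1/2$.*

*Proof.* 1. If $|y-y'|>10a$, the second alternative holds. Otherwise $|y-y'|\le a/10$. In that case $a'=a$ would force $y'=y$. Hence $a'\le a/10$, and the first alternative holds. Disjointness from $S$ follows from the definition of a ring.

2\. An optimal tree for $\rho(S\cup\{z\})$ is a minimum spanning tree, and it has at most $|S|$ edges $e$. Delete the edges longer than $10a$. The resulting components are more than $10a$ apart. Each component that does not contain $z$ and has diameter at most $a/10$ gives a ring of radius $a$ excluding $z$. The number of such components is at least

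$$\#\{e:|e|>10a\}-\frac{10}a\sum_{|e|\le10a}|e|.$$

Summing over $a$ gives $\ell_0(z,S)\ge\sum_e(\log_{10}|e|-4)-112|S|$, which implies the claim.

3\. Whether $R$ is good depends only on the flags in $R^+$, which gives the independence. If $R$ is not good, it contains a self-avoiding $*$-path of $a$ blocks, starting at its inner boundary, of which at least half are not clean. Among these, at least $a/C_0$ are at mutual distances greater than $100$. A union bound gives probability at most $C_0a\,16^a(C_0\varepsilon)^{a/C_0}$. For large $m$ this is below $1/2$, uniformly in $a$. ∎

**Lemma 6.** *There is $\alpha=\alpha(K,m)\in(0,1]$ with the following property. Let $S,F$ be finite sets of blocks, and put*

$$W_b(S,F)=(1+\alpha)^{\ell(z_b,S,F)}.$$

*Let $h\in\mathcal G$, $\sigma\in\mathcal G^\perp$ and $\sigma=\kappa h+\kappa^{1/2}f$. Suppose that all bad blocks of $\kappa$, and all blocks on which $f\ne0$, are within distance $40$ of $S\cup F$. Then*

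$$\sum_bW_b\,\kappa_bh_b^2\le8\sum_bW_bf_b^2.$$

*Proof.* Fix a good ring $R$. Let $n(z)$ be the least number of clean blocks of $R$ on a $*$-path from the inner square to $z$. For $1\le i\le a/2$, the clean blocks of $R$ with $n(z)=i$ meet every crossing $*$-path. By planar duality they contain a nearest-neighbor circuit around the inner square. These circuits are disjoint, and $|R|\le16a^2$. So at least $a/4$ of them have length at most $64a$. We keep only those.

For such a circuit $\Gamma$, let $V_\Gamma$ be the set of sites in the blocks on or inside $\Gamma$. Let $\Gamma'$ be the set of edges with an endpoint in a block of $\Gamma$. Let $\Gamma''$ be the set of edges in blocks within distance two of $\Gamma$.

Write $h=\nabla\pi$, with $\pi=0$ at one site in a block of $\Gamma$. The circuit is connected, so $|\pi|\le\sum_{\Gamma'}|h_b|$ throughout its blocks. Since $\sigma$ is divergence-free, summation by parts gives

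$$\Big|\sum_{b\subset V_\Gamma}\sigma_bh_b\Big|\le\sum_{b\in\Gamma'}|\sigma_b|\sum_{b\in\Gamma'}|h_b|\le C_0Km^6a\sum_{b\in\Gamma''}\kappa_bh_b^2 .$$

The last step uses Lemma 1 and the Cauchy–Schwarz inequality. Lemma 1 applies because $\Gamma$ is more than $50$ away from $S\cup F$. The blocks near $\Gamma$ are therefore not bad, and $f=0$ on them.

Let $\zeta_R(b)$ be the average of $\mathbf 1\{b\subset V_\Gamma\}$ over the retained circuits. It equals $1$ when $|z_b-y|\le a/2$, and $0$ when $R$ excludes $z_b$. Each edge belongs to at most $25$ of the sets $\Gamma''$, so

$$\Big|\sum_b\zeta_R(b)\,\sigma_bh_b\Big|\le C_0Km^6\sum_{b:\,z_b\in R^+}\kappa_bh_b^2. \tag{5}$$

For now, use only the finitely many good rings of radius at most $a_{\max}$, both in the definition of $W$ and in

$$w=\prod_R(1+\alpha-\alpha\zeta_R).$$

The sets $R^+$ are disjoint, so $W\le w\le2W$.

Start with every factor equal to $1+\alpha$, and insert the terms $-\alpha\zeta_R$ one at a time in order of decreasing radius. By Lemma 5(1), the factors changed before that of $R$ are constant on the square $\{|z-y|\le3a\}$. The later changes do not affect $R^+$. Telescoping therefore gives

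$$w=\text{const}-\sum_Rc_R\zeta_R,\qquad 0\le c_R\le\alpha\min_{R^+}w.$$

Since $\sum_b\sigma_bh_b=0$, inequality (5) yields

$$\Big|\sum_bw_b\sigma_bh_b\Big|\le C_0Km^6\alpha\sum_bw_b\kappa_bh_b^2.$$

Choose $\alpha$ so that the factor on the right is at most $1/2$. Substituting $\sigma=\kappa h+\kappa^{1/2}f$ and using the Cauchy–Schwarz inequality gives $\sum w\kappa h^2\le4\sum wf^2$. Replace $w$ by $W$ at the cost of a factor of two, and let $a_{\max}\to\infty$ by monotone convergence. ∎

### A.3. Mixed differences with respect to clusters

Let $X'$ be an independent copy of $X$. In this subsection we fix $U$, $X'$ and a set of flags $\bar F\subset\mathcal Z$. The flags $\bar F$ and the variables $U$ define the *base medium* $\kappa$. Property 2 of Lemma 4 holds almost surely for all configurations used below. Indeed, there are finitely many of them, and their laws are absolutely continuous with respect to that of $X$.

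A set of blocks is *linked* if it is connected by steps of length at most $50$. A *defect* is a triple $P=(S_P,F_P,A_P)$ of subsets of $\mathcal Z$ such that

$$S_P\ne\emptyset,\qquad A_P\subset S_P,\qquad J_P:=S_P\cup F_P\ \text{ is linked}.$$

To *insert* $P$ means to raise the flags in $F_P$, and then to replace the pairs indexed by $A_P$ with their values in $X'$.

Let $Z_P$ and $Z_P^+$ be the sets of edges in blocks within distance $17$ and $20$ of $J_P$, respectively. Inserting $P$ changes the permeability only on $Z_P$.

A family $\mathcal P$ of defects is *admissible* if the sets $J_P$ are more than $50$ away from each other and from $\bar F$. The sets $Z_P^+$ are then disjoint. For $\mathcal A\subset\mathcal P$, a superscript $\mathcal A$ refers to the medium with the defects of $\mathcal A$ inserted. Define

$$\delta^{\mathcal P}v=\sum_{\mathcal A\subset\mathcal P}(-1)^{|\mathcal P\setminus\mathcal A|}v^{\mathcal A},\qquad W_b^{\mathcal P}=W_b\Big(\bigcup_{P\in\mathcal P}S_P,\ \bar F\cup\bigcup_{P\in\mathcal P}F_P\Big).$$

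The fields $\delta^{\mathcal P}g$ and $\delta^{\mathcal P}u$ are defined in the same way.

**Lemma 7.** *Summing over nonempty admissible families, we have*

$$\sum_{\mathcal P}\ \prod_{P\in\mathcal P}(2\varepsilon)^{|J_P|}\sum_bW_b^{\mathcal P}\,|\delta^{\mathcal P}v_b|^2\le CN.$$

*Proof.* **Step 1: comparison of weights.** We claim that

$$W_b^{\mathcal P}\le W_b^{\mathcal P\setminus P}\qquad\text{for }P\in\mathcal P,\ b\in Z_P^+. \tag{6}$$

Consider a ring $(y,a)$ counted on the left. Suppose that $S_P$ has a point within $10a$ of $y$. That point is then within $a/10$ of $y$. On the other hand, $J_P$ has a point within $20$ of $z_b$, and hence beyond the ring. Since $J_P$ is linked, some $*$-path crosses the ring while staying within $50$ of $J_P$.

The ring is more than $50$ away from $S_P$. All blocks of this path in the ring are therefore within $50$ of $F_P$, which contradicts the goodness of the ring.

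Thus $S_P$ has no point within $10a$ of $y$, and the ring remains a ring when $S_P$ is removed. It remains good when $F_P$ is removed. This proves (6).

**Step 2: cutoffs in the base medium.** Fix $P\in\mathcal P$. The field $\delta^{\mathcal P\setminus P}g=\nabla\pi$ is a gradient, and $\delta^{\mathcal P\setminus P}u$ is divergence-free. On $Z_P^+$ they are related by the base permeability, which has no bad block there.

Let $V$ consist of the endpoints of the edges of $Z_P$, together with the sites of all base channels touching those endpoints. On each connected component of $V$, let $\phi_P$ equal $\pi$ minus its value at one site of that component. Put $\phi_P=0$ outside $V$. Then $\nabla\phi_P=\delta^{\mathcal P\setminus P}g$ on all edges inside $V$, and in particular on $Z_P$.

At most $C_0m^2|J_P|$ edges leave $V$, and they all have $\kappa\le K$. By Lemma 1, on each of them

$$|\nabla\phi_P|\le\sum_{b\subset V}|(\nabla\pi)_b|\le C_0\sqrt K\,m^3|J_P|^{1/2}\,\|\delta^{\mathcal P\setminus P}v\|_{\ell^2(Z_P^+)}.$$

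The dual construction, with barriers in place of channels, gives a finitely supported $\psi_P$ with $\nabla^\perp\psi_P=\delta^{\mathcal P\setminus P}u$ on $Z_P$. Both $\nabla\phi_P$ and $\nabla^\perp\psi_P$ are supported in $Z_P^+$, and

$$\|\kappa^{1/2}\nabla\phi_P\|^2+\|\kappa^{-1/2}\nabla^\perp\psi_P\|^2\le C_0K^2m^8|J_P|^2\,\|\delta^{\mathcal P\setminus P}v\|^2_{\ell^2(Z_P^+)}. \tag{7}$$

We also need (7) with weights. The blocks within distance $30$ of $J_P$ form a connected set at distance more than $20$ from every circuit in the proof of Lemma 6. Hence every $\zeta_R$, and therefore $w$, is constant on $Z_P^+$. It follows that $W^{\mathcal P}$ varies by a factor of at most two on $Z_P^+$. So (7) remains true with the weight $W^{\mathcal P}$ on both sides.

**Step 3: a recursion.** For $\mathcal P\ne\emptyset$, set

$$h=\delta^{\mathcal P}g+\sum_P\nabla\phi_P\in\mathcal G,\qquad \sigma=\delta^{\mathcal P}u+\sum_P\nabla^\perp\psi_P\in\mathcal G^\perp.$$

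On $Z_P$, the added fields cancel exactly the terms with $P\notin\mathcal A$. Hence $\sigma=\kappa^{\mathcal P}h$ there. Outside the sets $Z_P$, all the media agree with $\kappa$. Consequently $\sigma=\kappa^{\mathcal P}h+(\kappa^{\mathcal P})^{1/2}f$, where

$$f=\sum_P\big(\kappa^{-1/2}\nabla^\perp\psi_P-\kappa^{1/2}\nabla\phi_P\big)\mathbf 1_{Z_P^+\setminus Z_P}.$$

The same two cases show that, on every edge,

$$\delta^{\mathcal P}v=(\kappa^{\mathcal P})^{1/2}h-\kappa^{1/2}\sum_P\nabla\phi_P.$$

All flags of the medium $\kappa^{\mathcal P}$ lie in $\bar F\cup\bigcup_PJ_P$, so Lemma 6 applies to it. Combining that lemma with the weighted form of (7) and with (6), we obtain

$$\sum_bW_b^{\mathcal P}|\delta^{\mathcal P}v_b|^2\le C_0K^2m^8\sum_{P\in\mathcal P}|J_P|^2\sum_{b\in Z_P^+}W_b^{\mathcal P\setminus P}|\delta^{\mathcal P\setminus P}v_b|^2. \tag{8}$$

**Step 4: summation.** For $k\ge1$, let $T_k$ be the part of the sum in the lemma with $|\mathcal P|=k$. Let $T_0$ be the sum of $v_b^2$, in the base medium, over the blocks within distance $20$ of $\mathcal Z$. Lemma 2 gives $T_0\le CN$.

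For a given edge $b$, the usual count of connected sets in a graph of bounded degree shows that at most $C_0^j$ defects satisfy $|J_P|=j$ and $b\in Z_P^+$. Thus (8) gives, for large $m$,

$$T_k\le C_0K^2m^8\sum_{j\ge1}j^2(2C_0\varepsilon)^j\;T_{k-1}\le\frac{C_0K^2}m\,T_{k-1}\le\frac12T_{k-1}.$$

Summing over $k$ proves the lemma. ∎

### A.4. Proof of Theorem 1

The integer $m$ is now fixed. For $A\subset\mathcal Z$, let $X^A$ be $X$ with the pairs indexed by $A$ replaced by those of $X'$. Define

$$\Delta_Sv=\sum_{A\subset S}(-1)^{|A|}v(X^A),$$

and let $F$ be the set of flags of $X$.

**Step 1: removing clusters of flags.** We claim that

$$\sum_{S\ne\emptyset}\varepsilon^{|S|}\sum_b\mathbb E\big[W_b(S,F)\,|\Delta_Sv_b|^2\big]\le CN. \tag{9}$$

Let $J_1,\dots,J_k$ be the maximal linked subsets of $S\cup F$ that meet $S$, and put $\bar F=F\setminus\bigcup_iJ_i$. For $A\subset S$, the triples $(S\cap J_i,\ F\cap J_i,\ A\cap J_i)$ form an admissible family $\mathcal P(A)$ over $\bar F$. Inserting the whole family produces $X^A$, and $W^{\mathcal P(A)}=W(S,F)$. Moreover,

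$$\Delta_Sv=\sum_{A\subset S}(-1)^{|A|}\,\delta^{\mathcal P(A)}v.$$

Indeed, a term of the mixed difference that omits the $i$th defect does not depend on $A\cap J_i$. It cancels in the sum because $S\cap J_i\neq\emptyset$. Hence

$$|\Delta_Sv_b|^2\le2^{|S|}\sum_{A\subset S}|\delta^{\mathcal P(A)}v_b|^2.$$

The probability of the flag set $F$ is at most $(2\varepsilon)^{|F\setminus\bar F|}$ times that of $\bar F$. Also $|S|+|F\setminus\bar F|\ge\sum_i|J_i|$, and the pair $(\bar F,\mathcal P(A))$ determines $(S,F,A)$. The left side of (9) is therefore at most the expectation of the sum in Lemma 7, with $\bar F$ distributed as $F$. This proves (9).

**Step 2: decay in the number of blocks.** Let $\tilde v_{b,S}$ be the ANOVA terms of $v_b$ as a function of $X$. Orthogonality gives

$$\mathbb E|\Delta_Sv_b|^2=2^{|S|}\sum_{S'\supset S}\mathbb E\tilde v_{b,S'}^2.$$

Since $W\ge1$, inequality (9) implies

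$$\sum_b\sum_S\big((1+2\varepsilon)^{|S|}-1\big)\,\mathbb E\tilde v_{b,S}^2\le CN. \tag{10}$$

**Step 3: decay in the distances.** We have $\tilde v_{b,S}=\mathbb E[\Delta_Sv_b\mid X_S]$. By Lemma 5(3),

$$\mathbb E\big[W_b(S,F)^{-1}\mid X_S\big]\le\Big(\frac12+\frac1{2(1+\alpha)}\Big)^{\ell_0(z_b,S)}\le e^{-\alpha\ell_0(z_b,S)/4}.$$

The conditional Cauchy–Schwarz inequality and (9) now give

$$\sum_b\sum_{S\ne\emptyset}\varepsilon^{|S|}e^{\alpha\ell_0(z_b,S)/4}\,\mathbb E\tilde v_{b,S}^2\le CN. \tag{11}$$

Let $t\ge2$, and consider the sets with $\rho(S\cup\{z_b\})>t$. Choose a constant $\theta>0$ that is small in terms of $\alpha$ and $\varepsilon$. By (10), the sets with $|S|>\theta\log t$ contribute at most $CNt^{-c}$. For the other sets, Lemma 5(2) shows that the weight in (11) is at least $t^{\alpha/20}$. Consequently, the function

$$\tilde v_b^{\,t}=\sum_{S:\ \rho(S\cup\{z_b\})\le t}\tilde v_{b,S}$$

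satisfies

$$\sum_b\mathbb E|v_b-\tilde v_b^{\,t}|^2\le CNt^{-c}. \tag{12}$$

**Step 4: return to the original variables.** Since $v_b$ is a function of $\omega$, inequality (12) remains true with $\tilde v_b^{\,t}$ replaced by $\mathbb E[\tilde v_b^{\,t}\mid\omega]$. By property 3 of Lemma 4, $\mathbb E[\tilde v_{b,S}\mid\omega]$ depends only on the set $\hat S$ of sites in blocks within distance two of $S$.

Choose one site in each block of $S\cup\{z_b\}$, taking $x_b$ in the block $z_b$. Join these sites according to an optimal tree of blocks. This multiplies each length by at most $2m$. Attach every other site of $\hat S$ by an edge of length at most $3m$. For the sets in $\tilde v_b^{\,t}$ we have $|S|\le2\log_2t$, so

$$\rho(\hat S\cup\{x_b\})\le t\,(6m)^{26m^2|S|}\le t^{C_1}$$

for a constant $C_1=C_1(m)$.

By Lemma 3, every subset of $\hat S$ belongs to $\mathcal M_{t^{2C_1}}(b)$. Thus all ANOVA terms of $\mathbb E[\tilde v_b^{\,t}\mid\omega]$ lie in this mask. The truncated expansion of $v_b$ is its best approximation with that property. Therefore

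$$\sum_b\ \sum_{S\notin\mathcal M_{t^{2C_1}}(b)}\mathbb Ev_{b,S}^2\le CNt^{-c}.$$

This proves the theorem with $\gamma=c/(2C_1)$ for all thresholds at least $2^{2C_1}$. For smaller thresholds, the mask contains the empty set, so the sum is at most $\mathbb E\|v-\xi\|^2\le C_0N$ by Lemma 2. ∎
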